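\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A Note on Carlier's Inequality via a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burachik and Mart\'{\i}nez-Legaz extended Carlier's inequality to reflexive
Banach spaces by means of a surjectivity theorem for sums of maximally
monotone operators. We prove their result, including the existence of the
resolvent in its statement, directly from the definition of maximal
monotonicity. The only tools are Baire's theorem and one separation of two
convex sets.
\end{abstract}

\section{Introduction}

Let $X$ be a reflexive real Banach space, paired with its dual $X^{\ast}$ by
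$\langle\cdot,\cdot\rangle$. An operator $T:X\rightrightarrows X^{\ast}$ with
graph $G(T)$ is \emph{maximally monotone} when
\begin{equation*}
(x,v)\in G(T)\iff \langle x-y,v-y^{\ast}\rangle\geq 0\quad
\forall (y,y^{\ast})\in G(T).
\end{equation*}
Its graph is then nonempty, and its \emph{Fitzpatrick function} \cite{F88} is
\begin{equation*}
F_{T}(x,v):=\langle x,v\rangle+\sup_{(y,y^{\ast})\in G(T)}
\langle x-y,y^{\ast}-v\rangle .
\end{equation*}
An operator $B:X\rightrightarrows X^{\ast}$ is \emph{strongly monotone} with
constant $c>0$ when
$\langle x-y,x^{\ast}-y^{\ast}\rangle\geq c\Vert x-y\Vert^{2}$ for all
$(x,x^{\ast}),(y,y^{\ast})\in G(B)$.

Suppose that $T$ and $B$ are maximally monotone, $B$ is strongly monotone
with constant $c$, and $F_{B}$ is finite everywhere. Burachik and
Mart\'{\i}nez-Legaz \cite[Theorem 1]{BM25} showed\footnote{Their statement
prints $F_{T}$ in the finiteness hypothesis. The derivation preceding it makes
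clear that the Fitzpatrick function of $B$ is meant.} that, for $\lambda>0$,
\begin{equation}
F_{T}(x,v)-\langle x,v\rangle\geq\frac{c}{\lambda}\sup_{x'\in Bx}
\left\Vert x-(B+\lambda T)^{-1}(x'+\lambda v)\right\Vert^{2}.
\label{main}
\end{equation}
When $B$ is the identity of a Hilbert space, this is \emph{Carlier's
inequality} \cite{C23}.

Once the resolvent $(B+\lambda T)^{-1}$ is known to be defined everywhere,
\eqref{main} is a one-line computation. The difficulty is thus the
surjectivity of $B+\lambda T$, for which two routes have been used.
Combettes and Mayrand \cite[Examples 3.4 and 3.10]{CM26} combine a theorem on
the maximality of sums with the surjectivity theorem for coercive maximally
monotone operators. The original proof quotes \cite[Corollary 2.7]{M08}, which
belongs to the approach through convex representations and Fenchel duality of
Simons and Z\u{a}linescu \cite{SZ04}; see also Borwein \cite{B06}, who works
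with the sandwich theorem. The shortest form of that approach known to us is
Simons's ``pos--neg'' theorem \cite[Theorem 4.3]{S10}. To obtain surjectivity
in this way, one proves that a Fitzpatrick function lies between the duality
product and its own conjugate, checks that this property survives translations
and reflections \cite[Theorem 3.11, Lemmas 3.13 and 3.14]{S10}, and applies
the Fenchel--Rockafellar duality theorem, using the continuity of finite lower
semicontinuous convex functions.

Our purpose is to give a proof of \eqref{main} that needs none of these
intermediate results. We write down two convex sets with the following
property: \emph{the coefficients of a hyperplane separating them form a point
of both}. Such sets cannot be disjoint, and any common point gives the value
of the resolvent. No conjugate function or duality theorem appears, and we
assume no theorem on monotone operators, not even Fitzpatrick's inequality. We
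use only two facts about a Banach space (see, e.g., \cite{DS58}).

\begin{enumerate}
\item (Baire) If countably many closed sets cover a nonempty open set, then
one of them has an interior point.

\item (Separation) If $C$ and $D$ are disjoint nonempty convex sets and $C$
has an interior point, then there are a continuous linear functional
$\ell\neq0$ and $\alpha\in\mathbb{R}$ with $\ell\leq\alpha$ on $C$ and
$\ell\geq\alpha$ on $D$.
\end{enumerate}

The argument is a descendant of the convex-analytic ones just cited, since
Fenchel duality itself rests on separation. The quadratic form notation is
taken from \cite{S10}, and testing the hyperplane at points of the graphs is
the geometric counterpart of \cite[Lemma 3.8]{S10}. The final computation
\eqref{estimate} is that of \cite{C23,BM25}. What we contribute is the
shorter way of reaching it.

Section \ref{refl} contains the whole proof of \eqref{main}. Sections
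\ref{unif} and \ref{hilb} recover the two other theorems of \cite{BM25}, the
first of them with a better constant.

\section{The case of reflexive spaces\label{refl}}

Let $T$, $B$ and $\lambda$ be as in \eqref{main}. On the Banach space
$E:=X\times X^{\ast}$ put
\begin{equation*}
q(x,x^{\ast}):=\langle x,x^{\ast}\rangle,\qquad
[(x,x^{\ast}),(y,y^{\ast})]:=\langle x,y^{\ast}\rangle+\langle y,x^{\ast}\rangle .
\end{equation*}
The bracket is symmetric, and $q(z-a)=q(z)-[z,a]+q(a)$. By reflexivity, every
continuous linear functional on $E$ equals $[\cdot,p]$ for a unique $p\in E$.

Fix $r\in X^{\ast}$ and set
$M:=\{(y,r-\lambda y^{\ast}):(y,y^{\ast})\in G(T)\}$. The solutions $w$ of
$r\in Bw+\lambda Tw$ are exactly the first components of the points of
$G(B)\cap M$. The maximal monotonicity of $B$ and of $T$ reads
\begin{equation}
\begin{aligned}
z\in G(B)&\iff q(z-b)\geq0\quad\forall b\in G(B),\\
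z\in M&\iff q(z-a)\leq0\quad\forall a\in M.
\end{aligned}
\label{max}
\end{equation}
Consider the following intersections of closed half-spaces of
$E\times\mathbb{R}$:
\begin{align*}
C&:=\{(z,t):[z,b]\leq t+q(b)\quad\forall b\in G(B)\},\\
D&:=\{(z,t):[z,a]\geq t+q(a)\quad\forall a\in M\}.
\end{align*}
By the forward implications in \eqref{max},
\begin{equation}
(b,q(b))\in C\quad\forall b\in G(B),\qquad
(a,q(a))\in D\quad\forall a\in M.
\label{points}
\end{equation}

\emph{The sets $C$ and $D$ meet.} The set $C$ is the epigraph of the finite
function $F_{B}$. Its translates $C-(0,n)$, $n\in\mathbb{N}$, therefore cover
$E\times\mathbb{R}$, and $C$ has an interior point by Baire's theorem. If $C$
and $D$ were disjoint, there would be $(p,\beta)\neq(0,0)$ in
$E\times\mathbb{R}$ and $\alpha\in\mathbb{R}$ such that
\begin{equation*}
[p,z]\leq\alpha+\beta t\quad\forall(z,t)\in C,\qquad
[p,z]\geq\alpha+\beta t\quad\forall(z,t)\in D.
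\end{equation*}
For each $z\in E$ the first inequality holds for all large $t$. Hence
$\beta\geq0$, and $\beta=0$ would force $p=0$. So we may take $\beta=1$. At
the points \eqref{points}, the two inequalities become
\begin{equation}
[p,b]\leq\alpha+q(b)\quad\forall b\in G(B),\qquad
[p,a]\geq\alpha+q(a)\quad\forall a\in M.
\label{common}
\end{equation}
This says precisely that $(p,\alpha)\in C\cap D$, a contradiction.

\emph{A common point gives the resolvent.} Take any $(p,\alpha)\in C\cap D$
and put $\delta:=q(p)-\alpha$. Then \eqref{common} holds, that is,
\begin{equation*}
q(p-a)\leq\delta\leq q(p-b)\qquad\forall a\in M,\ \forall b\in G(B).
\end{equation*}
If $\delta>0$, then $p\in G(B)$ by \eqref{max}, and the choice $b=p$ gives a
contradiction. Likewise, $\delta<0$ gives $p\in M$ and is ruled out by $a=p$.
Thus $\delta=0$, and \eqref{max} yields $p\in G(B)\cap M$. Write $p=(w,u)$.
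Any point $(w_{1},u_{1})$ of $G(B)\cap M$ satisfies
\begin{equation*}
c\Vert w-w_{1}\Vert^{2}\leq\langle w-w_{1},u-u_{1}\rangle\leq0,
\end{equation*}
by strong monotonicity and \eqref{max}. Hence $(B+\lambda T)^{-1}(r)=\{w\}$.

\emph{The estimate.} Given $(x,v)\in E$ and $x'\in Bx$, choose
$r:=x'+\lambda v$. Since $(w,u)\in M$, there is $w^{\ast}\in Tw$ with
$u+\lambda w^{\ast}=x'+\lambda v$. Since $u\in Bw$,
\begin{equation}
F_{T}(x,v)-\langle x,v\rangle\geq\langle x-w,w^{\ast}-v\rangle
=\frac{1}{\lambda}\langle x-w,x'-u\rangle
\geq\frac{c}{\lambda}\Vert x-w\Vert^{2}.
\label{estimate}
\end{equation}
As $x'\in Bx$ was arbitrary, this completes the proof of the main theorem of
\cite{BM25}.

\begin{theorem}
\label{GCI}Let $X$ be a reflexive real Banach space and let
$T,B:X\rightrightarrows X^{\ast}$ be maximally monotone, with $B$ strongly
monotone with constant $c$ and $F_{B}$ finite everywhere. For each
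$\lambda>0$, the operator $(B+\lambda T)^{-1}$ is single-valued and defined on
all of $X^{\ast}$, and \eqref{main} holds at every
$(x,v)\in X\times X^{\ast}$.
\end{theorem}

The identity $I$ of a Hilbert space is an admissible $B$, with $c=1$ and
$F_{I}(x,v)=\frac14\Vert x+v\Vert^{2}$. The argument therefore proves
Carlier's original inequality without presupposing Minty's theorem.

\begin{remark}
The same proof covers the version in \cite[Proposition 1.2]{CM26}, where the
finiteness of $F_{B}$ is replaced by $\operatorname{dom}B=X$. Indeed, if
$x'\in Bx$ and $v\in X^{\ast}$, then every $(y,y^{\ast})\in G(B)$ satisfies
\begin{equation*}
\langle x-y,y^{\ast}-v\rangle
\leq\Vert x-y\Vert\,\Vert x'-v\Vert_{\ast}-c\Vert x-y\Vert^{2}
\leq\frac{1}{4c}\Vert x'-v\Vert_{\ast}^{2},
\end{equation*}
where $\Vert\cdot\Vert_{\ast}$ is the dual norm. So $F_{B}$ is finite on
$\operatorname{dom}B\times X^{\ast}$. Conversely, Theorem \ref{GCI} applied to
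the operator $T$ with graph $\{x\}\times X^{\ast}$ shows that the set $Bx$ in
\eqref{main} is never empty.
\end{remark}

\section{The case of $2$-uniformly convex spaces\label{unif}}

Let $X\neq\{0\}$ be a Banach space which is \emph{$2$-uniformly convex} with
constant $\mu>0$, meaning that all unit vectors $e,f$ satisfy
\begin{equation}
\Vert e+f\Vert\leq2-2\mu\Vert e-f\Vert^{2}.
\label{uc}
\end{equation}
The choice $f=-e$ shows that $4\mu\leq1$. By the Milman--Pettis theorem, $X$
is reflexive. We wish to take for $B$ the \emph{normalized duality mapping}
\begin{equation*}
J_{X}(x):=\{x^{\ast}\in X^{\ast}:\langle x,x^{\ast}\rangle
=\Vert x\Vert^{2}=\Vert x^{\ast}\Vert_{\ast}^{2}\}.
\end{equation*}
Its strong monotonicity in such spaces is classical. The usual reduction to
unit vectors gives a constant directly from \eqref{uc}.

\begin{proposition}
\label{dual}The mapping $J_{X}$ is strongly monotone with constant $2\mu$.
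\end{proposition}

\begin{proof}
Let $x^{\ast}\in J_{X}(x)$ and $y^{\ast}\in J_{X}(y)$, with
$s:=\Vert x\Vert\geq t:=\Vert y\Vert$. If $t=0$, the required inequality
follows from $2\mu\leq1$. Otherwise write $(x,x^{\ast})=s(e,e^{\ast})$ and
$(y,y^{\ast})=t(f,f^{\ast})$. These four vectors have norm one, and
$\langle e,e^{\ast}\rangle=\langle f,f^{\ast}\rangle=1$. By \eqref{uc},
\begin{equation*}
\langle f,e^{\ast}\rangle=\langle e+f,e^{\ast}\rangle-1
\leq1-2\mu\Vert e-f\Vert^{2},
\end{equation*}
and the same bound holds for $\langle e,f^{\ast}\rangle$. Consequently,
\begin{align*}
\langle x-y,x^{\ast}-y^{\ast}\rangle
&\geq(s-t)^{2}+4\mu st\Vert e-f\Vert^{2}\\
&\geq4\mu\left((s-t)^{2}+t^{2}\Vert e-f\Vert^{2}\right)
\geq2\mu\Vert x-y\Vert^{2},
\end{align*}
where the last step uses $x-y=(s-t)e+t(e-f)$.
\end{proof}

\bigskip

The mapping $J_{X}$ is the subdifferential of $\frac12\Vert\cdot\Vert^{2}$,
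and subdifferentials of proper lower semicontinuous convex functions on a
Banach space are maximally monotone \cite{R70}. Moreover,
\begin{equation*}
F_{J_{X}}(x,v)\leq\sup_{t\geq0}
\left\{t\left(\Vert x\Vert+\Vert v\Vert_{\ast}\right)-t^{2}\right\}<+\infty .
\end{equation*}
Theorem \ref{GCI} thus applies with $B:=J_{X}$ and $c:=2\mu$. This gives the
next statement, which appears in \cite[Theorem 3]{BM25} with $\mu/2$ in place
of $2\mu$.

\begin{theorem}
If $X$ is $2$-uniformly convex with constant $\mu$ and
$T:X\rightrightarrows X^{\ast}$ is maximally monotone, then all $\lambda>0$
and $(x,v)\in X\times X^{\ast}$ satisfy
\begin{equation*}
F_{T}(x,v)-\langle x,v\rangle\geq\frac{2\mu}{\lambda}\sup_{x'\in J_{X}(x)}
\left\Vert x-(J_{X}+\lambda T)^{-1}(x'+\lambda v)\right\Vert^{2}.
\end{equation*}
\end{theorem}

\section{The strong Fitzpatrick inequality in Hilbert spaces\label{hilb}}

Finally, let $X=H$ be a Hilbert space and, as in \cite{BM25}, take $B:=I$ and
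$\lambda:=1$. The point $(w,w^{\ast})\in G(T)$ used in \eqref{estimate} then
satisfies $x-w=w^{\ast}-v$. The last term of \eqref{estimate} is therefore
equal to $\frac12\left(\Vert x-w\Vert^{2}+\Vert v-w^{\ast}\Vert^{2}\right)$,
and we recover \cite[Theorem 4]{BM25}.

\begin{theorem}
For a maximally monotone operator $T$ on a Hilbert space $H$ and all
$x,v\in H$,
\begin{equation*}
F_{T}(x,v)-\langle x,v\rangle\geq\frac12\inf_{(y,y^{\ast})\in G(T)}
\left\{\Vert x-y\Vert^{2}+\Vert v-y^{\ast}\Vert^{2}\right\}.
\end{equation*}
\end{theorem}

\begin{remark}
With the coefficient $\frac14$, this inequality goes back to Voisei and
Z\u{a}linescu \cite{VZ09}. For the optimality of $\frac12$ and its validity
beyond Hilbert spaces, see \cite[Theorem 3.1 and Example 3.1]{Y26} and the
references there.
\end{remark}

\end{document}
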